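\documentclass{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Terminal-Set Decompositions of Robust Invariant Sets Suffer from the Curse of Dimensionality\\for Locally Generic Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Predictive safety filters certify a state by steering it into a terminal set. This suggests representing the maximal robust invariant set (RIS) by a few terminal regions and their reach-avoid set, with no grid on the state space. We ask how many terminal regions such a decomposition needs. For every $n\ge4$ we construct a $C^2$-open set of fully actuated discrete-time systems with $n$ states and box constraints. For each finite $r\ge2$, a Baire-generic $C^r$ system in this set has arbitrarily small disturbance bounds $\eps$ at which covering the maximal RIS takes at least $\eps^{-(n-3)/(20r)}$ convex terminal sets. This holds for every horizon, reach-avoid policy and choice of terminal controllers. If a terminal periodic orbit is chosen online instead, the same lower bound applies to its period. Gridding gives $O(\eps^{-n})$ for both quantities, so for fixed $r$ the linear growth of the exponent in $n$ is optimal. On a dense subset of the systems, the lower bounds hold for all small $\eps$. Moreover, for every system in the open set and Baire-generic constraint bounds in an open range, no finite family of convex terminal sets serves all $\eps>0$, and neither does any terminal set with a positive robustness margin. The results concern complete coverage and topological genericity. They do not assert a large loss of volume or a positive probability of failure.
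\end{abstract}

\section{Introduction}

\IEEEPARstart{S}{afety} filters intervene as little as possible when their safe set is the maximal robust invariant set (RIS) of the system \cite{blanchini}. For nonlinear systems this set is usually computed on a grid \cite{mitchell}, which has on the order of $\eps^{-n}$ cells at resolution $\eps$ in dimension $n$.

Predictive methods avoid the grid. They accept a state if some trajectory leads from it into a terminal set that is already known to be safe \cite{wabersich,gurriet}. Li, Hu, Zhao and Liu \cite{li} turn this into a description of the maximal RIS itself, which they split into a polytopic terminal region and the reach-avoid set of that region. They learn the reach-avoid policy by reinforcement learning and verify its rollouts online by convex optimization. Their filter is provably safe, and on a pendulum its safe set is nearly maximal.

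Better learning and better verification can only recover states that are able to reach the terminal set. The approach therefore rests on a prior question: is there a simple terminal set that the whole maximal RIS can reach? A region around one equilibrium is not always enough, since the RIS can have isolated parts. One would still hope that a few regions suffice for a well-actuated system, and that exceptions are degenerate. We show that this hope fails throughout an open set of systems, in the sense that the exceptions are generic there.

\textbf{Contribution}: Let $N(\eps)$ be the least number of convex safe sets whose union can be reached from every state that is safe against disturbances of size $\eps$. Let $\Pi(\eps)$ be the period that must be allowed if each such state may instead choose its own terminal periodic orbit. For fully actuated systems, a grid shows that both are $O(\eps^{-n})$. For every $n\ge4$ we construct a $C^2$-open set $\OO$ of fully actuated systems, and an open range of box constraints, with two properties.
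\begin{enumerate}
\item For $2\le r<\infty$,
\begin{equation}\label{eq:main}
\min\{N(\eps),\Pi(\eps)\}\ge\eps^{-(n-3)/(20r)}
\end{equation}
holds along a sequence $\eps\to0$ for Baire-generic $C^r$ systems in $\OO$. It holds for all small $\eps$ on a dense subset (Theorem~\ref{thm:curse}).
\item For \emph{every} system in $\OO$ and generic constraint bounds in that range, no finite family of convex safe sets can be reached from all robustly safe states. Adding a terminal set of arbitrary shape with a positive robustness margin does not help. The same holds for fixed bounds and generic systems in $\OO$, including the $C^\infty$ case (Theorem~\ref{thm:finite}).
\end{enumerate}
These statements are about the system, so they bind every learning algorithm and every verifier. The obstruction is a periodic orbit along which the input is saturated and which nearly touches the state constraints. Such an orbit is surrounded by robustly safe states from which every attempt to leave is unsafe. We show that an arbitrarily small perturbation creates very many of these orbits at once.

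\textbf{Notation}: $\|\cdot\|$ is the infinity-norm or the operator norm it induces, $\|\cdot\|_2$ is the Euclidean norm, and $\B=[-1,1]^n$. The all-ones vector is $\one$, and vector inequalities are entrywise. Superscripts such as $e^y$ select blocks of a vector. In each dimension, $\chi$ is a fixed smooth function that equals $1$ on $\{\|\xi\|\le1/4\}$ and has support in $\{\|\xi\|<1/2\}$.

\section{Related Work}

We review work on terminal sets, on the structure of control systems, and on the dynamical tools that we borrow.

\textbf{Terminal Sets for Linear Systems}: Gutman and Cwikel compute maximal invariant sets by growing backward reachable sets \cite{gutman}. Liu and Ozay treat linear systems with convex constraints and disturbances. They prove exponential convergence to the maximal RIS whenever a compact convex RIS lies in the interior of one of its backward reachable sets \cite{liu}. Anevlavis et al.\ represent invariant sets implicitly through eventually periodic inputs \cite{anevlavis}. Villanueva and Houska show that checking control invariance of a polytope is coNP-complete \cite{villanueva}. Our bounds need no complexity assumption.

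\textbf{Terminal Sets for Nonlinear Systems}: The verifier of \cite{li} builds on the tubes of Leeman et al.\ \cite{leeman}. Fagiano and Teel choose the terminal equilibrium online \cite{fagiano}. La Rocca et al.\ assume that every viable state of a manipulator can reach an equilibrium \cite{larocca}, and Lunardi et al.\ note that this need not hold in general \cite{lunardi}. Yun et al.\ report that a learned backup policy covers about $98\%$ of the safe grid points in a unicycle example \cite{yun}. We know of no earlier lower bound on the number of terminal sets for locally generic systems.

\textbf{Finiteness in Geometric Control}: A locally accessible system on a compact manifold has finitely many invariant control sets \cite{colonius}. For generic systems on closed orientable surfaces, controllability is structurally stable \cite{davydov}. Neither result involves state constraints, which are what creates our traps.

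\textbf{Wild Dynamics}: Newhouse found open sets of diffeomorphisms in which infinitely many sinks are generic \cite{newhouse}, and Berger showed that such behavior can persist in generic families \cite{berger}. We use Newhouse's Baire category scheme, although our orbits are saddles and involve no homoclinic tangency. Lemma~\ref{lem:blender} is a noninvertible form of the blender of Bonatti and D\'iaz \cite{bonatti}, as also used in \cite{berger}. The cone and contraction arguments are of a standard type \cite{hirsch}. Midpoint arguments are a familiar way to bound the number of convex pieces of a set \cite{lubin}. All steps are proved below.

\section{Background}

\subsection{Robust Invariant Sets and Reach--Avoid Sets}

Consider the system
\begin{equation}\label{eq:sys}
x_{t+1}=f(x_t,u_t)+w_t,\qquad \|w_t\|\le\eps,
\end{equation}
with constraints $x_t\in\X$ and $u_t\in\U$, where $\X,\U\subset\R^n$ are compact boxes with nonempty interior. The map $f$ is $C^2$. It is \emph{fully actuated} if $\partial f/\partial u$ is invertible on $\X\times\U$.

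A set $V\subset\X$ is an RIS at level $\eps$ if every $x\in V$ has an input $u\in\U$ with $f(x,u)+\eps\B\subset V$. The union of all such sets is the maximal RIS $S_\eps$. A state is \emph{robustly safe} if it lies in $S_\eps$ for some $\eps>0$.

A \emph{trajectory} is always a solution of \eqref{eq:sys} with $w_t=0$ and $u_t\in\U$. It is \emph{safe} if it stays in $\X$ for all $t\ge0$. Thus $S_0$ is the set of initial states of safe trajectories, and we call its subsets \emph{safe sets}. A state \emph{reaches} a set $R$ if a finite trajectory in $\X$ leads from it to $R$. When $R$ is safe, such a trajectory extends to a safe one.

The model of \cite{li} has disturbances $w=g(x,u)d$ with $d\in\mathcal D$. Suppose that $0\in\mathcal D$ and $\|w\|\le\eps$. Then its maximal RIS contains $S_\eps$, each of its terminal safe sets is a convex safe set, and every state in the robust reach-avoid set of $R$ reaches $R$ in our sense. Our lower bounds therefore apply to every such uncertainty model.

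\subsection{Generic Properties}

We take $\X\subset3\B$ and write $C^r$ for $C^r(3\B\times\U,\R^n)$, $2\le r\le\infty$, with its usual complete metric. A subset of an open set is \emph{residual} if it contains a countable intersection of open dense subsets. Residual sets are dense, by Baire's theorem. A property is \emph{generic} in an open set if it holds on a residual subset, and \emph{locally generic} if it is generic in some nonempty open set.

\section{Problem Formulation and System Design}

\subsection{Problem Formulation and Motivation}

The following quantities are generous to the filter. They allow an unlimited horizon and an arbitrary policy, and they let the filter ignore the disturbance both before and after it reaches the terminal set.

\begin{definition}[cost of a decomposition]\hfill
\begin{enumerate}
\item $N(\eps)$ is the least number of convex safe sets whose union is reached by every state of $S_\eps$.
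\item $\Pi(\eps)$ is the least $i\le\infty$ such that, from every state of $S_\eps$, some safe trajectory converges to a periodic sequence of period at most $i$.
\item The system has a \emph{finite decomposition} if there are $\delta>0$ and convex safe sets $R_1,\dots,R_i$ such that every robustly safe state reaches
\begin{equation}\label{eq:target}
R=S_\delta\cup R_1\cup\dots\cup R_i.
\end{equation}
\end{enumerate}
\end{definition}

Both $N$ and $\Pi$ are nonincreasing in $\eps$. The set $S_\delta$ in \eqref{eq:target} contains every terminal set, convex or not, that tolerates all disturbances of size $\delta$.

\begin{proposition}[gridding]\label{prop:grid}
Every system satisfies $N(\eps)=O(\eps^{-n})$ as $\eps\to0$. A fully actuated system also satisfies $\Pi(\eps)=O(\eps^{-n})$.
\end{proposition}

\begin{proof}
For $x\in S_\eps$ choose $u$ with $f(x,u)+\eps\B\subset S_\eps$. In a grid of side $\eps$, a cell containing $f(x,u)$ lies in $S_\eps$. The cells contained in $S_\eps$ therefore give the first bound.

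Suppose that $f$ is fully actuated. For a small constant $c>0$, the inputs in $\U\cap(u+c\eps\B)$ send $x$ into $S_\eps$. By the inverse function theorem and compactness, their image contains a cube of side $c'\eps$, with $c'>0$ independent of $x$, $u$ and small $\eps$. So every state of $S_\eps$ has a successor in $S_\eps\cap c'\eps\mathbb Z^n$. Fixing one successor for each state gives eventually periodic trajectories in a set of $O(\eps^{-n})$ points.
\end{proof}

\subsection{System Design}

Fix $n\ge4$. Put $d=\lfloor n/2\rfloor-1$ and $q=n-1-d$, so that $q\in\{d+1,d+2\}$. We split the state as
\[
x=(y,z,s)\in\R\times\R^d\times\R^q,
\]
and write $p=(y,z)$ and $v=(z,s)$. The constraints are
\[
\U=[0,1]^n,\qquad \X=\{\|p\|\le1,\ -\one\le s\le h\},
\]
with $h\in\R^q$ close to $\one$.

Each block has its own role. The coordinate $y$ is very unstable and the input can only raise it, so the usable input is proportional to the depth of $y$ below the top of $S_0$. The block $z$ is unstable and is read one digit, or \emph{letter}, per step. The block $s$ is stable and records the recent letters. One letter, the \emph{gate}, moves $s$ close to its upper bound $h$. If the slack there is tiny, the constraints limit the depth and fix the next letters. When the gate returns soon enough, the controller never gains the authority to do anything else.

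\emph{Letters.} Let $k$ be a large integer and set
\[
\lambda=24k,\qquad \rho=\frac{4}{\lfloor(k^d-1)^{1/q}\rfloor},\qquad\gamma=3n\rho .
\]
Divide $[-\frac12,\frac12]^d$ into $k^d$ equal cubes, and call their centers letters. One letter $*$ is the gate and the others are \emph{ordinary}. Give the gate the offset $\sigma_*=\one\in\R^q$. Give the ordinary letters offsets $\sigma_a\in[-\frac12,\frac12]^q$ so that every point of this cube is within $\rho/8$ of one of them. A grid of $(4/\rho)^q\le k^d-1$ points does this. The \emph{cell} of a letter $a$ is $\{x\in2\B:\|z-a\|\le1/(8k)\}$.

\emph{Matrices.} Let $M=I+\one\one^\top\in\R^{q\times q}$ and $B=(I+\one\one^\top)/(n+1)\in\R^{n\times n}$. Define $E:\R^{1+d}\to\R^q$ by
\[
E(y,z)=(-z_1,\dots,-z_d,\ z_1+\dots+z_d-y),
\]
with a zero appended if $q=d+2$. Then $\|M\|,\|E\|\le n$, $\|M^{-1}\|\le2$, $B\one=\one$ and $\|B^{-1}\|\le2n$.

\emph{Reference system.} Let
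\begin{align*}
G_a(x)&=\big(\lambda(z-a),\ \sigma_a+\rho Ms+\rho E(y,z-a)\big),\\
G(x)&=\textstyle\sum_a\chi(k(z-a))\,G_a(x).
\end{align*}
There is $L=C_0k\ge\lambda$, with $C_0$ depending only on $n$, such that $\|DG\|\le L-1$ and $\|D^2G\|\le L^2-1$ on $2\B$. Put
\[
\Lambda=5L^2,\quad\Gamma=18n\Lambda,\quad\theta=\frac1{8n^2},\quad\kappa=\rho\theta .
\]
Let $\psi(z)$ be smooth, equal to $0$ if $\|z-a\|\le1/(8k)$ for some letter, and equal to $2\Lambda+4$ if $\|z-a\|\ge1/(4k)$ for all letters. The reference system is
\begin{equation}\label{eq:f0}
f_0(x,u)=\big(\Lambda y+\psi(z),\ G(x)\big)+Bu .
\end{equation}
On every cell it is affine, with the same state matrix
\[
Ae=(\Lambda e^y,\ \lambda e^z,\ \rho Me^s+\rho Ee^p).
\]
Since $\rho\sim4k^{-d/q}$, we can fix $k$, depending only on $n$, so that
\begin{equation}\label{eq:k}
\begin{gathered}
\gamma\le\tfrac14,\qquad\theta\lambda\ge1,\qquad k^d-1\ge k^{0.99d},\\
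\max\{k^{-1.05},\gamma^{1.05q/d}\}\le\tfrac1{2L},\qquad\Gamma\le k^{2.05}.
\end{gathered}
\end{equation}
Note that $1/\rho\le k$, and that different cells are at distance at least $1/L$. The bound $h$ ranges over
\[
H=\{h\in\R^q:\|h-\one\|<\rho/16\}.
\]

\emph{The open set.} Finally we bend the state space by
\[
\Psi(y,v)=\big(y+\|v\|_2^2/(4n),\ v\big).
\]
For $f\in C^2$ let $\hat f(x,u)=\Psi^{-1}(f(\Psi(x),u))$. This is defined on a set containing $2\B\times\U$.

\begin{definition}[the open set]
$\OO$ is the set of $f\in C^2$ for which $\Delta=\hat f-f_0$ and its first two derivatives have norm less than $\kappa$ on $2\B\times\U$.
\end{definition}

The set $\OO$ is open and nonempty, so it contains polynomial systems. Its members are fully actuated because $\kappa\|B^{-1}\|<1$.

From now on $f\in\OO$ and $h\in H$. We work in the coordinates of $\hat f$, and write $f$, $\X$, $S_\eps$ for $\hat f$, $\Psi^{-1}(\X)$, $\Psi^{-1}(S_\eps)$. This change preserves the $C^r$ topology. Convexity and disturbance sizes still refer to the original coordinates. We need three consequences of the formula for $\Psi$.
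\begin{enumerate}
\item[(F1)] The constraints on $z$ and $s$ are unchanged. Given these, the constraint on $y$ is implied by $|y|\le1/2$ and implies $|y|\le2$.
\item[(F2)] A disturbance of size $\eps\le1$ moves a point of $\X$ by at most $3\eps$. A disturbance acting only on $y$ is the same in both coordinates.
\item[(F3)] A convex set containing $x$ and $x'$ contains
\[
\tfrac12(x+x')+\big(\|v-v'\|_2^2/(16n),\ 0\big).
\]
\end{enumerate}

Every state of a safe trajectory lies in a cell. Indeed, if $1/(8k)<\|z-a\|\le1/(4k)$, the successor has $\|z\|>3-1-\kappa>1$. If $z$ is farther than $1/(4k)$ from all letters, the successor has $y>2$. The resulting sequence of letters is the \emph{itinerary} of the trajectory.

\section{Traps Around Tight Orbits}

\subsection{The Top of the Safe Set}

A safe trajectory is \emph{free} if all its inputs are zero. We first show that free trajectories run along the top of $S_0$.

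\begin{lemma}[comparison with free trajectories]\label{lem:top}
Let $(x_t,u_t)$ be safe, let $\bar x_t$ and $\bar x'_t$ be free, and put $D_t=\|\bar x_t-\bar x'_t\|$. For all $t\ge0$ the following hold.
\begin{enumerate}
\item $e_t=x_t-\bar x_t$ satisfies $e^y_t\le\theta\|e^v_t\|$ and $\|e_{t+1}\|\le\Gamma\|e_t\|$.
\item $D_t=\|\bar v_t-\bar v'_t\|$ and $D_{t+1}\le LD_t$.
\item $e_t=x_t-\frac12(\bar x_t+\bar x'_t)$ satisfies $e^y_t\le\theta(\|e^v_t\|+D_t^2)$.
\end{enumerate}
\end{lemma}

\begin{proof}
We drop the index $t$ and mark time $t+1$ by a plus sign. Each entry of $Bu$ lies between $\|u\|/(n+1)$ and $\|u\|$, and $\psi$ vanishes on cells. For $e=x-\bar x$ this gives
\begin{equation}\label{eq:two}
\begin{aligned}
e^y_+&\ge\Lambda e^y-\kappa\|e\|+\|u\|/(2n),\\
\|e^v_+\|&\le L\|e\|+2\|u\|.
\end{aligned}
\end{equation}
Hence $m=e^y-\theta\|e^v\|$ satisfies
\begin{equation}\label{eq:m}
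m_+\ge\Lambda e^y-(\kappa+\theta L)\|e\|+\|u\|/(4n).
\end{equation}
If $m>0$, then $\|e\|\le e^y/\theta$, so $m_+\ge(\Lambda-1-L)e^y\ge2m$. Iterating contradicts the boundedness of $\X$. Thus $m\le0$ at all times. Now \eqref{eq:m} gives $\|u\|\le8n\Lambda\|e\|$, and so
\[
\|e_+\|\le(\Lambda+1)\|e\|+2\|u\|\le\Gamma\|e\|.
\]

Applying 1) to the two free trajectories in both orders gives $|\bar y-\bar y'|\le\theta\|\bar v-\bar v'\|$. Together with \eqref{eq:two} for $u=0$, this proves 2).

For 3), apply Taylor's theorem to $G$ and $\Delta(\cdot,0)$ at $\frac12(\bar x+\bar x')$. The inequalities \eqref{eq:two} then hold for the new $e$, with the extra terms $-\kappa D^2$ and $+L^2D^2$, respectively. Put $m=e^y-\theta(\|e^v\|+D^2)$. If $m>0$, then $\|e\|$ and $D^2$ are at most $e^y/\theta$. Using 2), we get
\[
m_+\ge(\Lambda-2-L-2L^2)e^y\ge2m,
\]
which is again impossible.
\end{proof}

Part 3) says that the top of $S_0$ is almost flat in our coordinates. In the original coordinates it therefore curves upward, and a convex safe set cannot come close to it in two separate places.

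\begin{lemma}[convex safe sets]\label{lem:convex}
Let $\bar x_t$ and $\bar x'_t$ be free trajectories whose itineraries differ at some time $t\le i$. If a convex safe set contains points within $\delta$ of $\bar x_0$ and of $\bar x'_0$, then $\delta>\Gamma^{-i-2}$.
\end{lemma}

\begin{proof}
Let $x,x'$ be these points and let $D=D_0\le4$. By Lemma~\ref{lem:top}, $D\ge L^{-i-1}$ and $\|v-v'\|\ge D-2\delta$. The latter implies $\|v-v'\|_2^2\ge D^2-16\delta$. The point in (F3) starts a safe trajectory, so part 3) of Lemma~\ref{lem:top} gives
\[
\frac{D^2-16\delta}{16n}-\delta\le\theta(\delta+D^2).
\]
Since $\theta\le1/(32n)$, we get $64n\delta\ge D^2\ge\Gamma^{-i-1}$. Finally, $\Gamma>64n$.
\end{proof}

\subsection{Confinement by the Gate}

The \emph{core} of a letter $a$ is the part of its cell given by
\[
\|p-(0,a)\|\le1/\lambda,\qquad\|s\|\le2 .
\]

\begin{definition}[tight orbit]
A periodic sequence with $\bar x_{t+1}=f(\bar x_t,0)$ is a \emph{$(P,\eta)$-tight orbit} if its states lie in cores, the gate occurs exactly at the multiples of $P$, and
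\[
\begin{cases}
h-\eta\one<\bar s_t<h-\frac\eta2\one,& t\equiv1\pmod P,\\
\|\bar s_t\|\le3/4,&\text{otherwise.}
\end{cases}
\]
Its period may be any multiple of $P$.
\end{definition}

By (F1), a tight orbit with $\eta\le1$ is a free trajectory.

\begin{lemma}[trap]\label{lem:trap}
Let $\bar x_t$ be $(P,\eta)$-tight with $\eta\le\Gamma^{-P-2}$, and put $\eps=\eta/\Gamma^2$. There is a cube $\mathcal T$ with nonempty interior, called the trap of the orbit, with the following properties.
\begin{enumerate}
\item $\mathcal T\subset S_\eps$.
\item Every safe trajectory starting in $\mathcal T$ has the itinerary of $\bar x_t$ and satisfies
\begin{equation}\label{eq:trap}
\|x_t-\bar x_t\|\le\eta\,\Gamma^{1+(t\bmod P)},\qquad t\ge0 .
\end{equation}
\item No state of $\mathcal T$ reaches $S_\delta$ if $\delta>2\eta\Gamma^P$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Robust safety.} Put $\beta=\eta/4$ and $e^*=\beta(I-A)^{-1}\one$. The entries of its $p$-block are $-\beta/(\Lambda-1)$ and $-\beta/(\lambda-1)$. Its $s$-block is within $2n\rho\|e^*\|\le\|e^*\|/6$ of $\beta\one$, so those entries lie in $[\frac34\beta,\frac54\beta]$. Let
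\[
\mathcal T_t=\bar x_t+e^*+3\eps\B,\qquad\mathcal T=\mathcal T_0 .
\]
Since $\frac54\beta+3\eps<\eta/2$, each $\mathcal T_t$ lies in $\X$ and in the cell of $\bar x_t$. For $x=\bar x_t+e^*+\xi\in\mathcal T_t$, the equation $f(x,u)=\bar x_{t+1}+e^*$ is equivalent to
\[
u=\beta\one-B^{-1}\big(A\xi+\Delta(x,u)-\Delta(\bar x_t,0)\big).
\]
For $u\in[0,2\beta]^n$, the last term has norm at most $2n(3\Lambda\eps+2\kappa\beta)\le\beta$. Brouwer's theorem gives a solution $u\in[0,2\beta]^n\subset\U$. By (F2), every disturbed successor then lies in $\mathcal T_{t+1}$. So $\bigcup_t\mathcal T_t$ is an RIS at level $\eps$, which proves 1).

\emph{An invariant cone.} Let $(x_t,u_t)$ be safe, put $e_t=x_t-\bar x_t$, and define
\[
\mathcal K=\{e:\ e^s\ge-\theta\|e^p\|\one\}.
\]
Consider a time at which $x$ and $\bar x$ lie in the same cell and $e\in\mathcal K$. Write
\[
\nu=\|e^p\|,\qquad b=e^s+\theta\nu\one\ge0,\qquad\mu=\|b\|+\nu,
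\]
so that $\|e\|\le\mu$. The entries of $M$ are at least $1$, hence $Me^s\ge(\|b\|-n\theta\nu)\one$. Using $\kappa=\rho\theta$, we obtain
\begin{align}
e^s_+&\ge\rho Ee^p+\Big(\rho\|b\|-2n\rho\theta\mu+\frac{\|u\|}{2n}\Big)\one,\label{eq:s}\\
\|e^p_+\|&\ge\lambda\nu-\kappa\mu-2\|u\|.\notag
\end{align}
Each entry of $e^s_++\theta\|e^p_+\|\one$ is therefore at least
\[
\rho\|b\|+(\theta\lambda-n\rho)\nu-3n\rho\theta\mu .
\]
This is nonnegative, because $\theta\lambda-n\rho\ge\rho$ and $3n\theta\le1$. Thus $e_+\in\mathcal K$.

\emph{The gate resets the error.} Suppose in addition that the common cell is the gate. Then $x_+\in\X$ and tightness give $e^s_+\le\eta\one$. By \eqref{eq:s},
\begin{equation}\label{eq:gate}
Ee^p+\|b\|\one\le\tau\one,\qquad\tau=\eta/\rho+2n\theta\mu .
\end{equation}
Lemma~\ref{lem:top} gives $e^y\le\theta\mu\le\tau$. Adding the first $d+1$ rows of \eqref{eq:gate} yields
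\[
(d+1)\|b\|-e^y\le(d+1)\tau .
\]
Hence $\|b\|\le2\tau$ and $|e^y|\le(d+1)\tau$. The first $d$ rows give $e^z_i\ge-\tau$. Row $d+1$ then gives $e^z_i\le(d+1)\tau$. Consequently
\[
\mu\le(d+3)\tau\le n\tau=n\eta/\rho+\mu/4,
\]
and $\|e\|\le2n\eta/\rho\le\Gamma\eta$.

\emph{Induction.} If $x_0\in\mathcal T$, then $e^s_0\ge0$, so $e_0\in\mathcal K$, and $\|e_0\|\le\Gamma\eta$. Suppose that these two properties hold at a multiple $t$ of $P$. By Lemma~\ref{lem:top},
\[
\|e_{t+j}\|\le\Gamma^{j+1}\eta\le1/\Gamma\le1/\lambda,\qquad0\le j\le P .
\]
Since $\bar x_{t+j}$ lies in a core, $x_{t+j}$ lies in the same cell. So $e_{t+P}\in\mathcal K$, and the gate at time $t+P$ gives $\|e_{t+P}\|\le\Gamma\eta$. This proves 2).

For 3), suppose that a trajectory in $\X$ from $\mathcal T$ has $x_t\in S_\delta$. Extend it to a safe trajectory in such a way that every $\delta$-disturbance of $x_{t+1}$ lies in $S_\delta$. In particular $x_{t+1}+(\delta,0)\in S_0$, by (F2). Lemma~\ref{lem:top} and \eqref{eq:trap} give $\delta-\eta\Gamma^P\le\theta\eta\Gamma^P$.
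\end{proof}

\section{Creating Tight Orbits}

Tightness asks for $q$ coincidences at very high precision. We now show that every system in $\OO$ has many orbits that come close to meeting them.

\subsection{Orbits with a Prescribed Itinerary}

For states in the cores of letters $(a_t)_{t\in\mathbb Z}$, the equation $x_{t+1}=f(x_t,0)$ is equivalent to
\begin{subequations}\label{eq:cross}
\begin{align}
p_t&=(0,a_t)+A_p^{-1}\big(p_{t+1}-\Delta^p(x_t,0)\big),\label{eq:crossp}\\
s_{t+1}&=f^s(x_t,0),\label{eq:crosss}
\end{align}
\end{subequations}
where $A_p={\rm diag}(\Lambda,\lambda,\dots,\lambda)$. Given $s^\sharp$ with $\|s^\sharp\|\le2$, the \emph{pinned equations} are obtained by replacing \eqref{eq:crosss} with $s_{t+1}=s^\sharp$ whenever $a_t=*$.

\begin{lemma}[prescribed itinerary]\label{lem:shadow}
The following hold both for \eqref{eq:cross} and for the pinned equations.
\begin{enumerate}
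\item Every itinerary has a unique solution in its cores. The solution depends continuously on $f$ and is periodic if the itinerary is. It satisfies $\|s_{t+1}\|\le3/4$ when $a_t$ is ordinary.
\item If two itineraries agree for $-P_-\le t\le P_+$, their solutions differ at time $0$ by at most $4\max\{\gamma^{P_-},k^{-P_+}\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
On the core of $a$, the map $f^s(\cdot,0)$ is $\gamma$-Lipschitz and stays within $\gamma\le1/4$ of $\sigma_a$. Also $\|p\|+\kappa\le1$ on every core. The right-hand sides of the equations therefore map the product of the cores into itself. They define a contraction in the supremum norm, with factor $\max\{\gamma,2/\lambda\}$. This proves 1).

For 2), let $D_t\le4$ be the distance between the two solutions. For $-P_-<t<P_+$, their $s$-blocks differ by at most $\gamma D_{t-1}$ and their $p$-blocks by at most $(D_{t+1}+\kappa D_t)/\lambda$. Hence
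\[
D_t\le\gamma D_{t-1}\quad\text{or}\quad D_t\le D_{t+1}/k .
\]
If $D_t>0$, the first alternative at $t$ and the second at $t-1$ cannot both hold. So if $D_0>0$, either the first alternative holds at $0,-1,\dots,-P_-+1$, or the second holds at $0,1,\dots,P_+-1$.
\end{proof}

\begin{lemma}[prescribed slack]\label{lem:blender}
Let $\|s^\sharp-\one\|\le\rho/8$, let $a_0=*$, and let $a_1,a_2,\dots$ be ordinary letters. There are ordinary letters $a_{-1},a_{-2},\dots$ such that the solution of \eqref{eq:cross} satisfies $s_1=s^\sharp$.
\end{lemma}

\begin{proof}
Solving the pinned equations with an arbitrary past gives a trajectory $x_1,x_2,\dots$ with zero input, the required letters, and $s_1=s^\sharp$. We extend it backward.

Suppose that $x'$ lies in a core and $\|s'-\sigma_a\|\le\rho/8$. The equation $f(x,0)=x'$ for $x$ in the core of $a$ reads
\begin{align*}
p&=(0,a)+A_p^{-1}\big(p'-\Delta^p(x,0)\big),\\
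s&=M^{-1}\Big(\frac{s'-\sigma_a-\Delta^s(x,0)}{\rho}-E(y,z-a)\Big).
\end{align*}
The second right-hand side has norm at most $2(1/8+\theta+n/\lambda)\le1/2$. By Brouwer's theorem there is a solution in the core of $a$ with $\|s\|\le1/2$.

Apply this to $x'=x_1$ and $a=*$ to obtain $x_0$. Since $\|s_0\|\le1/2$, some ordinary offset is within $\rho/8$ of $s_0$, and we obtain $a_{-1}$ and $x_{-1}$. Continue by induction.
\end{proof}

\subsection{Many Tight Orbits at Once}

For integers $r\ge2$ and $J\ge1$, define
\begin{equation}\label{eq:PJ}
\begin{gathered}
P_+=\lceil1.05\,rJ\rceil,\qquad P_-=\lceil1.05\,rJq/d\rceil,\\
P_J=P_-+P_++1,\qquad\eta_J=\Gamma^{-P_J-J-3}.
\end{gathered}
\end{equation}
An \emph{address} of an orbit is a word of $J$ letters that directly follows a gate in its itinerary.

\begin{definition}[rich systems]
A system in $\OO$ is \emph{$(r,J)$-rich} if it has at least $k^{0.97dJ}$ orbits that are $(P_J,\eta_J)$-tight, such that no two of them share an address and one of them has at least $k^{0.97dJ}$ addresses.
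\end{definition}

\begin{proposition}[openness and density]\label{prop:rich}
Fix $h\in H$ and an integer $r\ge2$.
\begin{enumerate}
\item For each $J$, the $(r,J)$-rich systems form an open subset of $\OO$.
\item For each $f\in\OO$ there are $C$, $J_0$ and smooth maps $g_J(x)$, $J\ge J_0$, with $\|g_J\|_{C^r}\le C2^{-J}$ and the following property. For every set $\mathcal J$ of integers at least $J_0$, the system $f+\sum_{J\in\mathcal J}g_J$ lies in $\OO$ and is $(r,J)$-rich for all $J\in\mathcal J$.
\end{enumerate}
\end{proposition}

\begin{proof}
Part 1) follows from Lemma~\ref{lem:shadow}, since the inequalities at the gates are strict and finite in number. We prove 2) in three steps, taking $J_0$ large throughout.

\emph{Addresses.} Encode each integer $J$ by a word of $O(\log J)$ ordinary letters, so that no code word is a prefix of another. For instance, double each binary digit of $J$ and append $01$. Let $W_J$ be the set of words of $J$ ordinary letters that begin with the code of $J$. By \eqref{eq:k},
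\[
|W_J|\ge2k^{0.97dJ}+2 .
\]
Put $s^\sharp_J=h-\frac34\eta_J\one$, which is within $\rho/8$ of $\one$. Extend each $\omega\in W_J$ to an infinite ordinary sequence and apply Lemma~\ref{lem:blender}. This gives an itinerary $(a^\omega_t)$ whose solution $(x^\omega_t)$ has $s^\omega_1=s^\sharp_J$. For $t\ge0$ it is a free trajectory.

If $\omega\in W_J$ and $\omega'\in W_{J'}$ are distinct and $J\le J'$, they differ within the first $J$ letters. Lemma~\ref{lem:top} then gives
\begin{equation}\label{eq:sep}
\|x_0^\omega-x_0^{\omega'}\|\ge\ell_J,\qquad\ell_J=L^{-J-1}.
\end{equation}

\emph{Pinned orbits.} The \emph{block} of $\omega\in W_J$ is the word $a^\omega_{-P_-}\cdots a^\omega_{P_+}$. It has length $P_J$ and contains one gate, which is followed by $\omega$. Partition $W_J$ into $\lfloor|W_J|/2\rfloor$ singletons and one remaining group. For each part, concatenate its blocks, repeat the result periodically, and solve the pinned equations with $s^\sharp=s_J^\sharp$.

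Let $\xi^\omega$ be the state of this periodic solution at the gate in the block of $\omega$. The sequence $(x^\omega_t)$ also solves the pinned equations for its own itinerary. By Lemma~\ref{lem:shadow}, \eqref{eq:k} and \eqref{eq:PJ},
\[
\|\xi^\omega-x_0^\omega\|\le4(2L)^{-rJ}\le\ell_J/4 .
\]
The pinned solutions violate \eqref{eq:cross} only at the gates, where the defect is
\[
\zeta^\omega=s^\sharp_J-f^s(\xi^\omega,0)=f^s(x_0^\omega,0)-f^s(\xi^\omega,0).
\]
Thus $\|\zeta^\omega\|\le4(2L)^{-rJ}$.

\emph{Removing the defects.} Define
\[
g_J(x)=\sum_{\omega\in W_J}\chi\Big(\frac{x-x_0^\omega}{\ell_J}\Big)\,(0,0,\zeta^\omega).
\]
By \eqref{eq:sep}, all these terms have disjoint supports, also for different $J$. Therefore, with $C_r$ depending only on $\chi$ and $r$,
\[
\|g_J\|_{C^r}\le4C_r\,\ell_J^{-r}(2L)^{-rJ}=4C_rL^r2^{-rJ}.
\]
The sum over $\mathcal J$ converges in $C^r$, and it keeps the system in $\OO$ if $J_0$ is large. For $J\in\mathcal J$ and $\omega\in W_J$, it equals $(0,0,\zeta^\omega)$ at $\xi^\omega$. It vanishes on the cores of ordinary letters. Each pinned solution for $J\in\mathcal J$ is thus a true periodic orbit of the perturbed system, with slack $\frac34\eta_J\one$ after every gate. Placing time $0$ at a gate makes it $(P_J,\eta_J)$-tight. Its addresses are the words in its part of $W_J$.
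\end{proof}

\section{Lower Bounds for the Decomposition}

\begin{theorem}[curse of dimensionality]\label{thm:curse}
Let $n\ge4$, $h\in H$ and $2\le r<\infty$. In $\OO\cap C^r$, with the $C^r$ topology, the bound
\[
\min\{N(\eps),\Pi(\eps)\}\ge\eps^{-(n-3)/(20r)}
\]
holds along a sequence $\eps\to0$ for a residual set of systems, and for all sufficiently small $\eps$ for a dense set of systems.
\end{theorem}

\begin{proof}
Let $f$ be $(r,J)$-rich, and write $P=P_J$. By Lemma~\ref{lem:trap}, the traps of its tight orbits lie in $S_{\eps_J}$, where $\eps_J=\Gamma^{-P-J-5}$.

We claim that a convex safe set is reached from at most one of these traps. Suppose that it is reached from the traps of two orbits $\bar x$ and $\bar x'$, at times $t$ and $t'$. Put $j=t\bmod P$ and $j'=t'\bmod P$, and assume $j'\le j$. Both trajectories extend to safe ones. By \eqref{eq:trap}, the set contains points within
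\[
\eta_J\Gamma^{1+j}=\Gamma^{-i-2},\qquad i=P-j+J,
\]
of $\bar x_t$ and of $\bar x'_{t'}$. After $P-j$ more steps, the first orbit is at a gate. Either the second orbit is not, or the two go on to spell different addresses. So the itineraries starting at $t$ and $t'$ differ within $i$ steps. This contradicts Lemma~\ref{lem:convex}. Hence $N(\eps_J)\ge k^{0.97dJ}$.

Next take a safe trajectory from the trap of the orbit with many addresses, and suppose that it converges to a sequence of period $m$. Cells are separated, so its itinerary is eventually $m$-periodic. By Lemma~\ref{lem:trap}, this itinerary contains at least $k^{0.97dJ}$ different addresses, each infinitely often. Hence $m\ge k^{0.97dJ}$, and the same bound holds for $\Pi(\eps_J)$.

It remains to compare this number with $\eps_J$. Since $q\le3d$ and $r\ge2$, we have $P_J+J+5\le4.7rJ+8$. Also $n-3\le2d$ and $\Gamma\le k^{2.05}$. For large $J$ it follows that
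\[
\eps_{J+1}^{-(n-3)/(20r)}\le k^{0.9635dJ+2d}\le k^{0.97dJ}.
\]
By monotonicity, an $(r,J)$-rich system with $J$ large satisfies \eqref{eq:main} for all $\eps\in[\eps_{J+1},\eps_J]$.

By Proposition~\ref{prop:rich}, for each $J_1$ the systems that are $(r,J)$-rich for some $J\ge J_1$ are open and dense in $\OO\cap C^r$. Their intersection over $J_1$ is the required residual set. Taking $\mathcal J=\{J_1,J_1+1,\dots\}$ with $J_1$ arbitrarily large gives the dense set.
\end{proof}

The next theorem needs no bound on the smoothness, and its first part does not perturb the dynamics at all. In particular, it covers the polynomial systems in $\OO$.

\begin{theorem}[no finite decomposition]\label{thm:finite}
Let $n\ge4$. There is no finite decomposition in either of the following cases.
\begin{enumerate}
\item $f\in\OO$ is arbitrary, and $h$ belongs to a residual subset of $H$ that depends on $f$.
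\item $h\in H$ and $2\le r\le\infty$ are arbitrary, and $f$ belongs to a residual subset of $\OO\cap C^r$.
\end{enumerate}
In both cases, for every set $R$ of the form \eqref{eq:target}, there is a nonempty open set of robustly safe states none of which reaches $R$.
\end{theorem}

\begin{proof}
For 1), let $H_i$ be the set of $h\in H$ for which $f$ has a $(P,\Gamma^{-3P-2})$-tight orbit with some $P\ge i$. The orbits of $f(\cdot,0)$ do not depend on $h$, so $H_i$ is open.

To see that $H_i$ is dense, take $h\in H$ and apply Lemma~\ref{lem:blender} with $s^\sharp=h$. Repeat the letters $a_{-m}\cdots a_m$ periodically, and let $\bar x_t$ be the corresponding solution of \eqref{eq:cross}. By Lemma~\ref{lem:shadow}, $\bar s_1\to h$ as $m\to\infty$. With $P=2m+1$, this orbit is $(P,\Gamma^{-3P-2})$-tight for the bound
\[
h'=\bar s_1+\tfrac34\Gamma^{-3P-2}\one,
\]
and $h'\to h$.

For $h\in\bigcap_iH_i$ there are such orbits for infinitely many $P$. Keep one for each of these values, and consider two of them with $P<P'$. From any starting time, the first passes two gates $P$ steps apart within $2P$ steps, and the second never does. So their itineraries, from any two starting times, differ within $2P$ steps. By \eqref{eq:trap}, safe trajectories from either trap stay within $\Gamma^{-2P-2}$ of their orbit. By Lemma~\ref{lem:convex}, no convex safe set is reached from both traps.

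The convex sets in \eqref{eq:target} are thus reached from only finitely many traps. The same is true of $S_\delta$, by part 3) of Lemma~\ref{lem:trap}. The interior of any remaining trap is the required open set.

For 2), consider the systems that are $(r',J)$-rich for some finite $r'\ge2$ and some $J\ge J_1$. By Proposition~\ref{prop:rich} they are open and dense in $\OO\cap C^r$. For $r=\infty$, use a single smooth $g_J$ and arbitrarily large $r'$. Take $f$ in the intersection over $J_1$. Given $R$, choose a pair $(r',J)$ for which $f$ is rich, $2\Gamma^{-J-3}<\delta$, and $k^{0.97dJ}$ exceeds the number of convex sets in \eqref{eq:target}. No state in the corresponding traps reaches $S_\delta$. By the claim in the proof of Theorem~\ref{thm:curse}, each convex set is reached from at most one of them. So there is a trap from which $R$ is not reached.
\end{proof}

Consider any filter that accepts a state only after finding a nominal trajectory in $\X$ that ends in its terminal set, as the filter of \cite{li} does. For the systems of Theorem~\ref{thm:finite} and any terminal set contained in a set of the form \eqref{eq:target}, this filter rejects an open set of states that belong to the maximal RIS for all small $\eps$. Longer horizons and better policies cannot change this.

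\section{Conclusion}

We have shown that decomposing the maximal RIS into terminal regions and a reach-avoid set does not by itself remove the curse of dimensionality. In an open set of fully actuated systems with box constraints and $n\ge4$ states, generic $C^r$ systems, $2\le r<\infty$, need at least $\eps^{-(n-3)/(20r)}$ convex terminal sets, or terminal orbits of that period, at arbitrarily small disturbance levels. A grid achieves $O(\eps^{-n})$. We have not optimized the constant in the exponent.

The result has three limits. First, it concerns complete coverage. By Proposition~\ref{prop:grid}, finitely many convex sets always serve the robustly safe states outside a set of arbitrarily small volume. Second, genericity is meant in the sense of Baire, and we do not know whether a finite decomposition exists for almost every system. Third, we do not treat $n\le3$ or systems obtained by sampling a flow.

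\begin{thebibliography}{99}

\bibitem{blanchini} F. Blanchini and S. Miani, \emph{Set-Theoretic Methods in Control}. Birkh\"auser, 2008.

\bibitem{mitchell} I. M. Mitchell, A. M. Bayen, and C. J. Tomlin, ``A time-dependent Hamilton--Jacobi formulation of reachable sets for continuous dynamic games,'' \emph{IEEE Trans. Autom. Control}, vol. 50, no. 7, 2005.

\bibitem{wabersich} K. P. Wabersich and M. N. Zeilinger, ``A predictive safety filter for learning-based control of constrained nonlinear dynamical systems,'' \emph{Automatica}, vol. 129, 2021.

\bibitem{gurriet} T. Gurriet, M. Mote, A. Singletary, P. Nilsson, E. Feron, and A. D. Ames, ``A scalable safety critical control framework for nonlinear systems,'' \emph{IEEE Access}, vol. 8, 2020.

\bibitem{li} Z. Li, C. Hu, W. Zhao, and C. Liu, ``Learning predictive safety filter via decomposition of robust invariant set,'' arXiv:2311.06769, 2023.

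\bibitem{gutman} P.-O. Gutman and M. Cwikel, ``An algorithm to find maximal state constraint sets for discrete-time linear dynamical systems with bounded controls and states,'' \emph{IEEE Trans. Autom. Control}, vol. 32, no. 3, 1987.

\bibitem{liu} Z. Liu and N. Ozay, ``On the convergence of the backward reachable sets of robust controlled invariant sets for discrete-time linear systems,'' arXiv:2207.04726, 2022.

\bibitem{anevlavis} T. Anevlavis, Z. Liu, N. Ozay, and P. Tabuada, ``Controlled invariant sets: Implicit closed-form representations and applications,'' arXiv:2107.08566, 2021.

\bibitem{villanueva} M. E. Villanueva and B. Houska, ``Verifying control invariance of H-polytopes is coNP-complete,'' arXiv:2610.36773, 2026.

\bibitem{leeman} A. P. Leeman, J. K\"ohler, A. Zanelli, S. Bennani, and M. N. Zeilinger, ``Robust nonlinear optimal control via system level synthesis,'' arXiv:2301.04943, 2023.

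\bibitem{fagiano} L. Fagiano and A. R. Teel, ``Generalized terminal state constraint for model predictive control,'' \emph{Automatica}, vol. 49, no. 9,2013.

\bibitem{larocca} A. La Rocca, M. Saveriano, and A. Del Prete, ``VBOC: Learning the viability boundary of a robot manipulator using optimal control,'' arXiv:2305.07535, 2023.

\bibitem{lunardi} G. Lunardi, E. Fontanari, M. Saveriano, and A. Del Prete, ``Beyond terminal constraints: Reliable robot control with learned safe sets,'' arXiv:2611.06196, 2026.

\bibitem{yun} K. S. Yun, Z. Li, and N. Azizan, ``Provably safe, yet scalable reinforcement learning,'' arXiv:2606.14536, 2026.

\bibitem{colonius} F. Colonius and W. Kliemann, \emph{The Dynamics of Control}. Birkh\"auser, 2000.

\bibitem{davydov} A. A. Davydov, \emph{Qualitative Theory of Control Systems}. American Mathematical Society, 1994.

\bibitem{newhouse} S. E. Newhouse, ``Diffeomorphisms with infinitely many sinks,'' \emph{Topology}, vol. 13, 1974.

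\bibitem{berger} P. Berger, ``Generic family with robustly infinitely many sinks,'' \emph{Invent. Math.}, vol. 205, 2016.

\bibitem{bonatti} C. Bonatti and L. J. D\'iaz, ``Persistent nonhyperbolic transitive diffeomorphisms,'' \emph{Ann. of Math.}, vol. 143, 1996.

\bibitem{hirsch} M. W. Hirsch, C. C. Pugh, and M. Shub, \emph{Invariant Manifolds}, Lecture Notes in Mathematics 583. Springer, 1977.

\bibitem{lubin} M. Lubin, J. P. Vielma, and I. Zadik, ``Mixed-integer convex representability,'' \emph{Math. Oper. Res.}, vol. 47, no. 1, 2022.

\end{thebibliography}

\end{document}
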